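# Approximating the k-MST problem at every edge-connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a graph with a root and $n$ terminals, the $\lambda$-connected k-MST problem asks for a cheapest subgraph in which $k$ terminals each have $\lambda$ edge-disjoint paths to the root. We give a polynomial time $O(\lambda^3\log^2 n\log\log n)$-approximation algorithm for all $\lambda$. In general graphs, comparable bounds were known only for $\lambda\le 2$. For every fixed $\lambda\ge 3$ we show that no constant factor is possible, assuming the Small-Set Expansion Hypothesis and $\mathbf{NP}\not\subseteq\mathbf{BPP}$. For such $\lambda$ the LP relaxation has a gap of $\Omega(\log n)$ even after polynomially many guesses, and the variant in which the whole subgraph must be $\lambda$-edge-connected is as hard as Min-Rep.

## 1 Introduction

Let $G=(V,E)$ be an undirected multigraph with non-negative edge costs, a root $r$, and a set $T\subseteq V-r$ of $n$ terminals. A subgraph *serves* a terminal if it contains $\lambda$ edge-disjoint paths from that terminal to $r$. The *$\lambda$-connected k-MST problem* is to find a cheapest subgraph that serves at least $k$ terminals. For $\lambda=1$ this is the k-MST problem. Its approximation factor went from a large constant [5] to 3 [8], $2+\epsilon$ [3], 2 [9], and recently below 2 [10]. The first of these algorithms overcome an unbounded integrality gap by guessing a few features of the optimum. Arora and Karakostas [3] asked what such limited guessing can do for other problems with large gaps.

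Higher connectivity was introduced by Lau, Naor, Salavatipour and Singh [15]. Their *$(k,\lambda)$-subgraph problem* asks for a cheapest $\lambda$-edge-connected subgraph on at least $k$ vertices. For $\lambda\le2$ this is the unrooted form of our problem with every vertex a terminal. For $\lambda\geq 3$ it differs, because it forbids relay vertices of lower connectivity. For $\lambda=2$, an $O(\log n\log k)$-approximation is due to [15] and, independently, to Chekuri and Korula [6]. When $\lambda$ is large the problem is related to densest $k$-subgraph [15], and complete graphs with metric costs admit a constant factor [17].

We know of no ratio stated in the literature for general graphs with $\lambda=3$. The closest result is the $\mathrm{poly}(\lambda,\log|V|)$-approximation of Chen, Laekhanukit, Liao and Zhang [7] for group connectivity. One could run it on random groups of terminals, but this adds logarithmic losses to an algorithm that must already solve the group Steiner tree problem.

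We prove four results. The last three hold for every fixed $\lambda\ge3$.

1. There is a deterministic $O(\lambda^3\log^2n\log\log n)$-approximation algorithm. It runs in polynomial time even when $\lambda$ is part of the input (Theorem 3.2).
2. The LP relaxation has a gap of $\Omega(\log n)$ that survives $n^{\Omega(1)}$ guesses of the kind made in [3] (Theorem 4.1).
3. There is no constant factor approximation, assuming the Small-Set Expansion Hypothesis [16] and $\mathbf{NP}\not\subseteq\mathbf{BPP}$ (Theorem 4.2).
4. The $(k,\lambda)$-subgraph problem has no polylogarithmic approximation unless $\mathbf{NP}$ has quasi-polynomial time algorithms (Theorem 5.1). So relay vertices are essential to the first result.

The algorithms for $\lambda=2$ find a subgraph with low cost per terminal and then prune it to the right size. For $\lambda\le2$, pruning loses only a constant: one takes a segment of a suitable Euler tour and connects its two ends to the root [15]. For $\lambda=3$ this is no longer true. In a sparse random graph all small subgraphs are nearly forests, so they must pay a logarithmic cost for each vertex of degree three. Results 2 and 3 come from this observation.

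Our algorithm rests on a converse. For fixed $\lambda$, pruning never loses more than $O(\log n\log\log n)$ (Theorem 3.1). At each distance scale we delete a few edges, until the systems of disjoint paths that we need are cheap. The Gomory–Hu tree of what remains has few leaves, so it consists of few long corridors. Any set of terminals in one corridor can be served from $2\lambda$ of its own members. A segment of an Euler tour typically meets few corridors, and can therefore be served scale by scale.

## 2 The LP formulation

A *fan* from a vertex $t$ to a set $Q$ is a collection of $\lambda$ edge-disjoint paths from $t$ to $Q$. The paths may share endpoints, and if $t\in Q$ the empty fan is allowed. A cheapest fan is found by a minimum cost flow computation. We write $d(t)$ for the cost of a cheapest fan from $t$ to $r$ in $G$.

LEMMA 2.1. *If $F$ serves every vertex of $Q$, then $F$ together with a fan from $t$ to $Q$ serves $t$.*

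*Proof.* Let $t\in S\subseteq V-r$. If $S$ meets $Q$, then $\lambda$ edges of $F$ leave $S$. Otherwise $\lambda$ edges of the fan do. Now apply Menger's theorem. ∎

The algorithm makes one guess, the analogue of Garg's guess of the diameter [8]. It tries all possible values $D$ of the largest $d(t)$ among the terminals served by an optimum solution. Terminals with $d(t)>D$ are removed from $T$, but stay in the graph. For the correct guess $D\le OPT$, and the following program has value $LP\le OPT$.

$$
\begin{array}{rcll}
\text{minimize} && \sum_{e\in E}c_ex_e\\
\text{subject to}\\
\sum_{e\in\delta(S)}\min(x_e,y_t)&\ge&\lambda y_t&(\forall t\in T,\ S:\ t\in S\subseteq V-r)\\
\sum_{t\in T}y_t&\ge&k\\
x_e,\ y_t&\in&[0,1]&(\forall e\in E,\ t\in T)
\end{array}
$$

The first constraint says that $t$ can send $\lambda y_t$ units of flow to $r$, with at most $x_e$ and at most $y_t$ on each edge $e$. With flow variables this becomes a linear program of polynomial size. Let $(x,y)$ be an optimum solution.

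LEMMA 2.2. *For $0<\theta\le1$, we can find in polynomial time a subgraph of cost at most $2LP/\theta$ that serves all terminals with $y_t\ge\theta$.*

*Proof.* Put $z_e=\min(1,x_e/\theta)$. If $y_t\ge\theta$, then $z_e\ge\min(x_e,y_t)/y_t$. Hence $z(\delta(S))\ge\lambda$ whenever $t\in S\subseteq V-r$. Jain's algorithm [13] finds a subgraph meeting these cut requirements, at cost at most twice that of any vector in $[0,1]^E$ that meets them. ∎

## 3 The algorithm

### 3.1 Procedure PRUNE

The input is a subgraph $H$ of cost $C$ that serves a set $A$ of $N$ terminals, and a number $k\le N$. Every $t\in A$ has $d(t)\le D$. We may assume that $H$ is connected. The output is a subgraph of $G$ that serves $k$ members of $A$. In this subsection "terminal" means a member of $A$.

The procedure maintains a set $Z$ of deleted edges and the graph $J=H-Z$. A set $X\subseteq V(H)$ is *thin* if fewer than $\lambda$ edges of $J$ leave it. By Menger's theorem, $t$ has a fan to $Q$ in $J$ exactly when every thin set containing $t$ meets $Q$.

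The first lemma is a standard argument from source location (cf. [2]).

LEMMA 3.1. *For any nonempty $B\subseteq A$, we can find in polynomial time a set $Q\subseteq B$ such that (a) every $t\in B$ has a fan to $Q$ in $J$, and (b) there are pairwise disjoint thin sets $X_q\ni q$, one for each $q\in Q$.*

*Proof.* Start with $Q=B$ and remove elements as long as (a) remains true. At the end, each $q\in Q$ has a thin set $X_q$ with $X_q\cap Q=\{q\}$. Choose each $X_q$ inclusion-minimal. For $q\ne q'$,
$$|\delta_J(X_q\setminus X_{q'})|+|\delta_J(X_{q'}\setminus X_q)|\le|\delta_J(X_q)|+|\delta_J(X_{q'})|<2\lambda .$$
So one of the two differences is thin, and it still contains its element of $Q$. By minimality, $X_q$ and $X_{q'}$ are disjoint. ∎

We call $Q$ the *sources* of $B$.

LEMMA 3.2. *We can partition $V(H)$ in polynomial time into* zones *such that (a) at most $8\lambda|Z|$ edges of $H$ join different zones, and (b) every set of terminals within one zone has at most $2\lambda$ sources.*

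*Proof.* Take a Gomory–Hu tree [11] of $J$. This is a tree on $V(H)$ in which removing any tree edge $uv$ gives a minimum $u$–$v$ cut of $J$. Contract the tree edges whose cuts have at least $\lambda$ edges. Then repeatedly merge any leaf without terminals into its neighbor. In the resulting tree, each edge defines a thin cut, and no thin set separates two terminals of the same node. If there is only one node, make it the only zone.

Otherwise, mark the nodes that contain $r$ or an endpoint of an edge of $Z$. A leaf is a thin set containing a terminal, and $H$ serves that terminal, so every leaf is marked. Hence there are at most $2|Z|+1$ leaves and at most $2|Z|-1$ nodes of degree three or more. Call a node *special* if it is marked or has degree at least three. There are at most $4|Z|$ special nodes. The other nodes have degree two, and we call the maximal paths they form *corridors*. The zones are the special nodes and the corridors.

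Suppressing the corridors leaves a tree on the special nodes, so at most $8|Z|$ tree edges join different zones. An edge of $J$ between different zones lies in the cut of one of these tree edges. Thus at most $8|Z|(\lambda-1)+|Z|$ edges of $H$ join different zones. This proves (a).

Terminals within a single node have just one source, by Lemma 3.1(b). Now let $U$ be a corridor. It does not contain $r$, all edges of $H$ incident to it belong to $J$, and fewer than $2\lambda$ edges leave it. Let $q$ be a source of a set of terminals in $U$. Since $H$ serves $q$, at least $\lambda$ edges leave $X_q\cap U$. Fewer than $\lambda$ of them leave $X_q$, so some edge leaving $U$ has both ends in $X_q$. The sets $X_q$ are disjoint, so these edges are distinct. This proves (b). ∎

The fans to the sources may be expensive. We next show that an expensive fan yields a sparse cut. The proof applies Seymour's region growing [18] to the dual of a minimum cost flow. Related arguments are used for multi-route cuts in [4, 12].

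Let $w(v)$ be the total cost of the edges of $H$ at $v$, so that $w(V(H))=2C$. Put $\ell=\ln\ln(22N)$.

LEMMA 3.3. *Let $U\subseteq V(H)$ and $W=w(U)$. Suppose that $H[U]$ contains a fan from $t$ to $Q$, and the cheapest one costs $\Delta>C/N$. Then we can find in polynomial time a set $U'\subseteq U$ with $\Delta/4\le w(U')\le W/2$ and*
$$\Delta\cdot|\delta_{H[U]}(U')|\le 13\lambda\ell\; w(U')\ln\frac{W}{w(U')}. \tag{3.1}$$

*Proof.* Minimum cost flow duality gives a number $P$ and a potential $p:U\to[0,P]$, with $p(t)=0$ and $p=P$ on $Q\cap U$, such that
$$\Delta=\lambda P-\sum_{uv\in H[U]}\big(|p(u)-p(v)|-c_{uv}\big)^+ .$$
For $0<\tau\le P$ let $U_\tau=\{v:p(v)<\tau\}$. An edge $uv$ with $p(u)<\tau\le p(v)$ is *paid* at $\tau$ if $\tau\le p(u)+c_{uv}$, and *free* otherwise. Let $a(\tau)$ and $f(\tau)$ count the paid and the free edges. The cut around $U_\tau$ has $a+f$ edges, and $a+f\ge\lambda$ because the fan exists.

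Put $\omega=(\lambda-f)^+$. The formula for $\Delta$ gives $\int_0^P\omega\,d\tau\ge\Delta$. Also $a\ge\omega$. When $\omega>0$ we have $(a+f)\omega\le a(\omega+f)=\lambda a$. So for all $\tau$,
$$(a+f)\,\omega\le\lambda a. \tag{3.2}$$

Choose $\tau_1<\tau_2<\tau_3$ dividing $\int_0^P\omega$ into four equal parts. Suppose that $w(U_{\tau_2})\le W/2$. (Otherwise, apply the same argument to the complements $U\setminus U_\tau$, with $\tau$ running down from $P$ and $\tau_3$ in place of $\tau_1$.)

Let $R(\tau)=\int_0^\tau a$. An edge $e$ contributes at most $c_e$ to $R(\tau)$, and contributes only if it has an end in $U_\tau$. Therefore, for $\tau_1\le\tau\le\tau_2$,
$$\Delta/4\le R(\tau)\le w(U_\tau)\le W/2 .$$

The function $g(s)=s\ln(eW/s)$ is increasing on $(0,W]$. Suppose that $a+f>(5\lambda\ell/\Delta)\,g(w(U_\tau))$ throughout $[\tau_1,\tau_2]$. By (3.2), $R'/g(R)\ge5\ell\omega/\Delta$ almost everywhere on this interval. Integrating, and using $W\le2C$ and $\Delta>C/N$, we get the contradiction
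$$\frac{5\ell}{4}\le\int_{\Delta/4}^{W}\frac{ds}{g(s)}=\ln\ln\frac{4eW}{\Delta}\le\ell .$$
So some $U_\tau$ has $a+f\le(5\lambda\ell/\Delta)\,g(w(U_\tau))$. Since $g(s)\le2.5\,s\ln(W/s)$ for $s\le W/2$, this set satisfies (3.1). We find it by testing the at most $|U|$ threshold cuts. The slack in the constant lets us approximate the logarithms. ∎

We now describe the procedure. If $C=0$, it returns $H$. If $D\le2C/N$, it returns cheapest fans to $r$ from any $k$ terminals. Otherwise let $\rho_i=2^{-i}D$, and let $I$ be the first index with $\rho_I\le2C/N$. Note that $\rho_I>C/N$.

**Blocks.** Walk around a spanning tree of $H$, using each edge twice, and list the terminals in order of first visit. Let $m=\lfloor N/k\rfloor$. Divide the first $mk$ terminals into $m$ *blocks* of $k$ consecutive ones.

**Splitting phase.** We maintain a partition of $V(H)$ into *clusters*, and $Z$ is the set of edges between different clusters. Initially there is one cluster. For $i=0,\dots,I$, round $i$ is as follows.

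1. Compute the zones for the current $Z$. For each block $B$, let $Q_i(B)$ be the union, over the zones $Y$ meeting $B$, of the sources of $B\cap Y$.
2. For each block $B$ and each $t\in B$, compute a cheapest fan in $J$ from $t$ to $Q_i(B)$. If all these fans cost at most $\rho_i$, record them and end the round.
3. Otherwise take a fan that costs more than $\rho_i$. It lies in one cluster $U$, and $J[U]=H[U]$. Split $U$ by Lemma 3.3 and return to step 1.

**Assembly phase.** For each block $B$, let $F_B$ be the union of:

- a cheapest fan in $G$ from each vertex of $Q_0(B)$ to $r$;
- for $1\le i\le I$, the recorded fan from each vertex of $Q_i(B)$ to $Q_{i-1}(B)$;
- the recorded fan from each vertex of $B$ to $Q_I(B)$.

The fans in the second item were recorded in round $i-1$, because $Q_i(B)\subseteq B$. The procedure returns the cheapest $F_B$.

#### 3.1.1 The upper bound

Let $z_i$ be the value of $|Z|$ at the end of round $i$.

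LEMMA 3.4. $\displaystyle\sum_{i=0}^I\rho_iz_i\le52\,\lambda\ell\,C\ln(8N)$.

*Proof.* Let $w_0=C/(4N)$, and consider the sum over all clusters
$$\Phi=\sum_U w(U)\ln\frac{w(U)}{w_0}.$$
Initially $\Phi=2C\ln(8N)$. Both sides of every split have weight at least $\Delta/4\ge w_0$, so $\Phi$ stays non-negative. Splitting $U'$ from $U$ lowers $\Phi$ by at least $w(U')\ln(w(U)/w(U'))$. A split in round $i$ has $\Delta>\rho_i$. So if $i(e)$ is the round in which $e$ enters $Z$, then (3.1) gives
$$\sum_{e\in Z}\rho_{i(e)}\le26\,\lambda\ell\,C\ln(8N).$$
Edge $e$ contributes $\sum_{i\ge i(e)}\rho_i\le2\rho_{i(e)}$ to the sum in the lemma. ∎

THEOREM 3.1. *Suppose $H$ serves $N$ terminals, each with $d(t)\le D$, and let $1\le k\le N$. In polynomial time PRUNE finds a subgraph of $G$ that serves $k$ of them and has cost at most*
$$8\lambda D+O\big(\lambda^3\ln(8N)\ln\ln(22N)\big)\cdot\frac kN\,c(H).$$

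*Proof.* The two initial cases are immediate. In the remaining case there are fewer than $|V(H)|$ splits in all, and $I\le\log_2(DN/C)$, so the running time is polynomial. By Lemma 2.1, $F_B$ serves $Q_0(B),Q_1(B),\dots,Q_I(B)$ and finally $B$.

Consider the zones at the end of round $i$. By Lemma 3.2(a), the walk changes zone at most $16\lambda z_i$ times. Different blocks occupy disjoint stretches of the walk. So at most $m+16\lambda z_i$ pairs of a block and a zone intersect, and Lemma 3.2(b) gives
$$\sum_B|Q_i(B)|\le2\lambda(m+16\lambda z_i).$$
The fan bought for a vertex of $Q_i(B)$ costs at most $2\rho_i$. Hence
$$\sum_Bc(F_B)\le\sum_{i=0}^I4\lambda\rho_i(m+16\lambda z_i)+N\rho_I\le8\lambda mD+64\lambda^2\sum_{i=0}^I\rho_iz_i+2C .$$
Apply Lemma 3.4 and divide by $m\ge N/(2k)$. ∎

### 3.2 Algorithm

As in [6, 15], we group the terminals by their LP values. We first buy all terminals of large value, so that one call to PRUNE completes the quota. A similar step appears in [19] for directed tours.

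THEOREM 3.2. *There is a deterministic polynomial time algorithm that approximates the $\lambda$-connected k-MST problem within a factor $O(\lambda^3\log^2n\log\log n)$.*

*Proof.* Run the following for each guess $D$ whose LP is feasible, and keep the cheapest result. We analyze the correct guess.

Let $L=\lceil\log_2 2n\rceil$ and $\theta_j=2^{-j}/(4L)$. Define
$$T_0=\{t:y_t\ge\theta_0\},\qquad T_j=\{t:\theta_j\le y_t<2\theta_j\}\quad(1\le j\le L).$$
Serve $T_0$ by Lemma 2.2, at cost at most $8L\cdot LP$. If $k'=k-|T_0|$ is not positive, we are done.

Otherwise the terminals outside $T_0$ have total value at least $k'$. Those in no class contribute at most $n\theta_L\le1/2\le k'/2$. So some $T_j$ with $j\ge1$ has total value at least $k'/(2L)$, and
$$|T_j|\ge\frac{k'}{4L\theta_j}\ge k'.$$
Lemma 2.2 gives a subgraph $H$ that serves $T_j$ and costs at most $2LP/\theta_j$. Thus $(k'/|T_j|)\,c(H)\le8L\cdot LP$. Call PRUNE on $H$, $T_j$ and $k'$, and add its output to the subgraph serving $T_0$. The union serves $k$ terminals. By Theorem 3.1 it costs at most
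$$8\lambda D+O(\lambda^3\log^2n\log\log n)\cdot LP .$$
Both $D$ and $LP$ are at most $OPT$. ∎

## 4 Lower bounds

Fix $\lambda\ge3$ and put $b=8\lambda$. In this section hidden constants may depend on $\lambda$.

Both lower bounds use random instances of the following form. The vertices are $r$ and the $n$ terminals. Each terminal is joined to $r$ by $\lambda$ parallel *root edges* of cost $\lceil\ln n\rceil$. Each pair $uv$ of terminals is joined by an edge of cost 1, independently with probability $p_{uv}$, where
$$\sum_vp_{uv}\le b\quad\text{for all }u,\qquad p_{uv}\le b/\sqrt n\quad\text{for all }u,v. \tag{4.1}$$
Let $G_0$ be the graph of unit edges.

A rooted forest on $s$ vertices has one of at most $4^s$ plane shapes. Once the shape and the roots are fixed, (4.1) bounds the expected number of copies in $G_0$ by $b^s$. So the expected number of forests in $G_0$ with $s$ vertices and at most $\kappa$ trees is at most
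$$n^\kappa(4b)^s. \tag{4.2}$$

LEMMA 4.1. *Let $1\le\Gamma\le\frac12\ln n$. Suppose that every set of at most $\Gamma k$ terminals spans, in expectation, at most $\mu=\frac k{11}(44b)^{-4\Gamma}$ edges. Then $OPT>\Gamma k$ with probability at least $1-2^{-k}$.*

*Proof.* Consider a solution of cost at most $\Gamma k$. We may assume that it is connected and that no terminal has degree one in it. Let it contain $s$ terminals, $h$ unit edges and $\kappa$ root edges. Then $\kappa\le\Gamma k/\ln n\le k/2$. Served terminals have degree at least three, so $2h+\kappa\ge2s+k$. Hence $s+k/4\le h\le\Gamma k$.

Every component of the solution minus $r$ is attached by a root edge. So $G_0$ contains a forest with at most $\Gamma k$ vertices and at most $\Gamma k/\ln n$ trees, together with $j=\lceil k/4\rceil$ further edges on the same vertices.

By (4.2), the expected number of such forests is at most $e^{\Gamma k}(8b)^{\Gamma k}\le(22b)^{\Gamma k}$. Given a forest, the probability that $j$ further edges exist is at most
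$$\mu^j/j!\le(e\mu/j)^j\le(44b)^{-\Gamma k}.$$
So the solution exists with probability at most $2^{-\Gamma k}$. ∎

By a *core* we mean a $\lambda$-edge-connected subgraph of $G_0$ with more than one vertex.

LEMMA 4.2. *With probability $1-o(1)$, every core has more than $n^{1/16}$ vertices.*

*Proof.* A core on $s$ vertices has $s\ge4$, and it has at least $s/2+1$ edges outside a spanning tree. By (4.1) and (4.2), the probability that one exists with $s\le n^{1/16}$ is at most
$$\sum_{s\ge4}n(4b)^s\big(bn^{-3/8}\big)^{s/2+1}=O(n^{-1/8}).\qquad∎$$

We use two elementary facts about graphs on $s$ vertices. First, repeatedly splitting a component along a cut of fewer than $\lambda$ edges deletes fewer than $\lambda s$ edges, and leaves only single vertices and $\lambda$-edge-connected components. Second, a $\lambda$-edge-connected graph has a $\lambda$-edge-connected spanning subgraph with at most $\lambda s$ edges, namely the union of $\lambda$ successive maximal forests.

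### 4.1 Limited guessing

The guessing in [3] forces some vertices and edges into the solution, and discards the vertices farther than about $\epsilon\cdot OPT$ from them. The next theorem shows that neither step gives a constant gap here.

THEOREM 4.1. *For fixed $\lambda\ge3$ and all large $n$, there is an instance with $k=\lfloor n^{1/16}\rfloor$ such that:*

*(a) $OPT=\Omega(k\log n)$, while $d(t)=O(\log n)$ for every terminal;*

*(b) the LP has value $O(k)$, even after any $k/\ln n$ of the variables $x_e,y_t$ are fixed to 1.*

*Proof.* Take $p_{uv}=b/n$ and $\Gamma=\ln n/(8\ln 44b)$, so that $(44b)^{-4\Gamma}=n^{-1/2}$. A set of at most $\Gamma k$ terminals spans at most $(\Gamma k)^2b/n\le k/(11\sqrt n)$ edges in expectation. By Lemma 4.1, $OPT>\Gamma k$ with probability $1-o(1)$. The root edges give $d(t)\le\lambda\lceil\ln n\rceil$.

With probability $1-o(1)$, $G_0$ has more than $\lambda n$ edges, so it contains a core. By Lemma 4.2 the core has $s\ge k$ vertices, and we may assume that it has at most $\lambda s$ edges. Give the value $k/s$ to its vertices, to its edges, and to the root edges at one of its vertices. This is a feasible LP solution of cost $O(k)$.

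Fixing an edge variable to 1 costs at most $\lceil\ln n\rceil$. To fix $y_t=1$, we also set the root edges at $t$ to 1. The total increase is $O(k)$. ∎

The same core shows that the factor $\ln(8N)$ in Theorem 3.1 cannot be removed. For fixed $\lambda\ge3$, that theorem is optimal up to the $\ln\ln$ factor.

### 4.2 Hardness of approximation

Let $M$ be a symmetric stochastic $\nu\times\nu$ matrix, that is, the random walk matrix of a regular weighted graph. Write $M(S)=\sum_{u,v\in S}M_{uv}$. The *Small-Set Expansion Hypothesis* of Raghavendra and Steurer [16] states that for every $\eta>0$ there is a $\delta>0$ for which it is $\mathbf{NP}$-hard to distinguish the following cases.

- **Yes:** some set $S$ of size $\delta\nu$ has $M(S)\ge(1-\eta)\delta\nu$.
- **No:** every set $S$ of size $\delta\nu$ has $M(S)\le\eta\delta\nu$.

THEOREM 4.2. *Assume the Small-Set Expansion Hypothesis and $\mathbf{NP}\not\subseteq\mathbf{BPP}$. For every fixed $\lambda\ge3$, the $\lambda$-connected k-MST problem has no polynomial time constant factor approximation. This holds even for simple graphs with unit costs in which all vertices except the root are terminals.*

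*Proof.* Suppose there is an $\alpha$-approximation. Let $\Gamma=360\lambda\alpha$, and choose $\eta\le1/4$ with
$$1080\,b\,\Gamma^2\eta\le\tfrac1{11}(44b)^{-4\Gamma}.$$
Take the corresponding $\delta$ and an instance $M$. We may assume that $\nu$ is large.

Make $\nu$ copies of each vertex, giving $n=\nu^2$ terminals. Join two distinct terminals, copies of $u$ and $v$, with probability $bM_{uv}/\nu$. Then (4.1) holds. Let $k=\lceil\delta n/180\rceil$.

*Yes case.* Let $\hat S$ consist of the $\delta n$ copies of the vertices in $S$. In expectation $\hat S$ spans at least $\frac b2(\nu-1)(1-\eta)\delta\nu\ge(3-o(1))\lambda\delta n$ edges. By the Chernoff bound, it spans at least $2\lambda\delta n$ edges with probability $1-o(1)$. Splitting along small cuts then leaves disjoint cores with at least $\lambda\delta n$ edges in total. Let $U$ be the set of their vertices.

Each degree in $G_0$ has second moment at most $b^2+b\le72\lambda^2$. So with probability at least $0.9$ we have $\sum_{v\in\hat S}\deg(v)^2\le720\lambda^2\delta n$. The Cauchy–Schwarz inequality gives
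$$|U|\ge\frac{(2\lambda\delta n)^2}{720\lambda^2\delta n}=\frac{\delta n}{180},$$
so $|U|\ge k$. From each core, buy a sparse $\lambda$-edge-connected spanning subgraph and the root edges at one vertex. This serves $U$. By Lemma 4.2 it costs at most
$$\lambda\delta n+\lambda\lceil\ln n\rceil\,\delta n^{15/16}\le2\lambda\delta n\le360\lambda k .$$
Thus $OPT\le\Gamma k/\alpha$ with probability at least $0.9-o(1)$.

*No case.* Consider a set of at most $\Gamma k$ terminals, and let $f_u$ be the fraction of the copies of $u$ that it contains. Then $\sum_uf_u\le\Gamma\delta\nu$.

Form a random set $S$ by including each $u$ independently with probability $f_u/(2\Gamma)$. Conditioned on $u,v\in S$, Markov's inequality gives $|S|\le\delta\nu$ with probability at least $1/3$. Every set of at most this size has $M(S)\le\eta\delta\nu$. Taking the expectation of $M(S)$ on this event yields
$$\frac1{12\Gamma^2}\sum_{u,v}M_{uv}f_uf_v\le\eta\delta\nu .$$
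So the expected number of edges spanned by our set of terminals is at most
$$\frac{b\nu}2\sum_{u,v}M_{uv}f_uf_v\le6b\,\Gamma^2\eta\,\delta n\le1080\,b\,\Gamma^2\eta\,k .$$
By Lemma 4.1, $OPT>\Gamma k$ with probability $1-o(1)$.

Comparing the algorithm's answer with $\Gamma k$ therefore distinguishes the two cases with bounded error, contrary to our assumptions.

For the last claim, replace each root edge by a path of $\lceil\ln n\rceil$ unit edges. The new vertices have degree two and cannot be served, so we may declare them terminals. ∎

## 5 The $(k,\lambda)$-subgraph problem

Our solutions may contain relay vertices that are not themselves served. We now show that forbidding them makes the problem much harder. The reason is that a vertex of degree exactly $\lambda$ forces all its neighbors into the solution. Amini et al. [1] use the same effect for subgraphs of large minimum degree.

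In *Min-Rep* we are given a set of labels and several nonempty lists of pairs of labels. We must choose as few labels as possible so that each list has a pair with both labels chosen. For any $\epsilon>0$, instances of size $s$ cannot be approximated within $2^{\log^{1-\epsilon}s}$ in polynomial time, unless $\mathbf{NP}$ has quasi-polynomial time algorithms [14].

THEOREM 5.1. *For fixed $\lambda\ge3$ and $\epsilon>0$, the $(k,\lambda)$-subgraph problem in multigraphs has no polynomial time $2^{\log^{1-\epsilon}|V|}$-approximation, unless $\mathbf{NP}$ has quasi-polynomial time algorithms.*

*Proof.* Start with a vertex $r$. A *ring* is an even cycle of length at least six whose vertices are alternately *posts* and *ports*. A post has $\lambda-2$ edges to $r$. A port has $\lambda-3$ edges to $r$ and one *outside edge*. Thus every ring vertex has degree $\lambda$.

Create a ring for each label, a ring for each pair in each list, and a master ring, each with enough ports for what follows. Add the following *connectors*, each with $\lambda-2$ edges to $r$.

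- For each list, a connector is joined to one port of the master ring and to one port in the ring of each pair on the list.
- For each pair ring and each of its two labels, a connector is joined to one port of the pair ring and to two ports of the label's ring.

The outside edges of unused ports go to $r$. One cycle edge in each label ring costs 1, and all other edges cost 0. Make the master ring larger than the rest of the graph, and let $k$ be its length.

A feasible solution contains a vertex of the master ring. If a solution contains a ring vertex, it contains all edges at that vertex, hence the whole ring and the adjacent connectors. A list connector has only $\lambda-1$ edges that do not go to pair rings, so the solution contains a pair ring from each list. A pair connector has only $\lambda-1$ edges that do not go to its label ring, so the solution contains both label rings of that pair. A solution of cost $h$ thus gives a Min-Rep solution with at most $h$ labels.

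Conversely, suppose a Min-Rep solution has $h$ labels. Take the subgraph induced by $r$, the master ring, the rings of these labels, the ring of one satisfied pair from each list, and all connectors adjacent to these rings. It has cost $h$ and at least $k$ vertices. Besides their direct edges, its vertices have the following edge-disjoint paths to $r$.

- A post has two, through the next post in each direction.
- A port has three, through its two neighboring posts and through its outside edge.
- A connector is adjacent to at least two ports of the subgraph. It has two paths, each through one of these ports and the post that follows it.

Every other vertex therefore has $\lambda$ edge-disjoint paths to $r$, so the subgraph is $\lambda$-edge-connected. The reduction has polynomial size and preserves costs, and the theorem follows. ∎

## 6 Conclusions

At any fixed edge-connectivity, one guess reduces the integrality gap of the k-MST relaxation to $O(\log^2n\log\log n)$. From connectivity three on, even polynomially many guesses leave a gap of $\Omega(\log n)$, and under the assumptions of Theorem 4.2 no polynomial time algorithm achieves a constant.

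We have not determined the correct power of the logarithm. The algorithm loses one logarithm in choosing the class $T_j$ and another in pruning, and we know of no instance that forces both losses together. We also do not know whether Theorem 4.2 follows from $\mathbf P\ne\mathbf{NP}$ alone. Finally, Lemmas 3.1 and 3.2 rely on the structure of edge cuts, so our algorithm does not cover vertex-disjoint paths.
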